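# Sub-string Matching in Sub-linear Time and Space under Arbitrary Oblivious Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to locate a query of length $M$ in a uniformly random binary text of length $N$, to within $O(M)$ positions, after the query has suffered deletions, bit flips and insertions of random symbols. The positions of the errors are arbitrary, but they are chosen without seeing the symbols. Let $M=N^\mu$ with $0<\mu<1$, and suppose that the intact symbols outnumber the flipped ones by at least $\kappa M$. For every fixed $\kappa>0$, however small, a sketch of $O(N^{1-\mu}\log N)$ bits suffices to find all matches with high probability in $O(M+N^{1-\mu}\log^2N)$ operations. This sketch size is optimal even for error-free queries. Janakiraman *et al.* obtained comparable bounds for substitutions alone, at rates up to $1/6$. We also determine how small $\kappa$ can be when the errors are insertions and deletions. If $\kappa\ge C/\sqrt{\log M}$, our bounds hold up to a factor $N^{o(1)}$. If $\kappa\le c/\sqrt{\log M}$, no algorithm succeeds for all error patterns, even with the entire text and unlimited time.

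## I. Introduction and Problem Statement

In sub-string matching, a text $\vec x\in\{\pm1\}^N$ is summarized offline by a sketch. A query $\vec y\in\{\pm1\}^M$ arrives later, and its occurrences must be found from the sketch alone. Janakiraman, Vem, Narayanan and Chamberland [1] showed that, for a random text, about $N/M$ stored Fourier coefficients and about $N/M+M$ operations locate a query with substitution errors. Their decoder looks for a peak of the cross-correlation.

In DNA and audio matching, two of the applications that motivate [1], symbols are also inserted and deleted. The offset between query and text then drifts, and the peak is spread over many shifts. We ask whether the same complexities remain achievable, and how much of the query has to survive.

Write $[M]=\{0,\dots,M-1\}$, and assume that $F=N/M\ge2$ is an integer.

**Edit patterns:** A *pattern* is a list of triples $(s_a,t_a,b_a)\in[M]\times[M]\times\{\pm1\}$, $a=1,\dots,k$, with $s_1<\dots<s_k$ and $t_1<\dots<t_k$. It says that symbol $s_a$ of a text window appears at position $t_a$ of the query, multiplied by $b_a$. The other symbols of the window are deleted, and the other symbols of the query are inserted. The *agreement* of the pattern is $\frac1M\sum_ab_a$. The pattern is *plain* if all $b_a=+1$.

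**Matching under oblivious edits:** An adversary fixes $L\ge0$ disjoint windows $[\tau_i,\tau_i+M)$ of the text, and for each one a pattern of agreement at least $\kappa$. Then $\vec y$ is drawn uniformly, and
$$x[\tau_i+s]=b\,y[t]\qquad\text{for each triple }(s,t,b)\text{ of the }i\text{th pattern}.$$
All other text symbols are independent and uniform. For $L=1$ this is the same as drawing an i.i.d. text and editing one window, with uniformly random inserted symbols.

The decoder knows $N$, $M$ and $\kappa$, and it outputs intervals of length at most $4M$. It *succeeds* if every window meets an output interval and every output interval meets a window.

Three remarks explain the model.

- Random edit channels that act independently of the symbols and insert uniform symbols are mixtures of patterns, whether they are memoryless or bursty. Flipping each surviving symbol independently with probability $\eta<1/2$ amounts to dropping each triple with probability $2\eta$. Plain patterns therefore already cover random substitutions.
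- For fixed $\kappa<1$, accuracy of order $M$ is the best possible. The survivors may fill just $\kappa M$ consecutive positions anywhere in the window.
- Obliviousness is needed when $\kappa$ is small. Two long independent strings typically have a common subsequence longer than $0.78M$ [2]. A pattern chosen after seeing the symbols could therefore match the query to an unrelated window.

We measure the size of the sketch in bits, and the query time in word operations and real arithmetic operations. As in [1], the cost of sketching the text is not counted.

## II. Main Results and Relation to Prior Work

**Theorem 1 (Any constant agreement).** For every $\kappa\in(0,1]$ there are $C,\delta>0$ such that, whenever $M\ge C\log F$, there is a deterministic scheme with

- a sketch of $O(F\log F)$ bits;
- a query time that is always $O(M+F\log^2F)$, and is $O(M+F^{1-\delta}+L\log^2F)$ in expectation;
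- success probability at least $1-1/F$, for all choices of windows and of patterns with agreement at least $\kappa$.

The implied constants depend only on $\kappa$.

**Theorem 2 (Vanishing agreement).** There is an absolute constant $C$ with the following property. If $\kappa\in(0,1]$ and $M\ge2^{C/\kappa^2}\log F$, then a deterministic scheme succeeds with probability at least $1-1/F$ for all windows and all plain patterns of agreement at least $\kappa$. It uses $A\cdot F\log F$ bits and $A\cdot(M+F\log^2F)$ operations, where $A=\exp(O(\log^2(2/\kappa)))$.

**Theorem 3 (Converse).** There is an absolute constant $c>0$ with the following property. Let $1/M\le\kappa\le c$ and $M\le2^{c/\kappa^2}\log F$. For every decoder, even one given all of $\vec x$, there are a single window and a plain pattern of agreement at least $\kappa$ for which the success probability is at most $20F^{-1/4}$.

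For small $\kappa$ and large $F$, the query length needed for plain patterns is therefore
$$M=2^{\Theta(1/\kappa^2)}\log(N/M).$$
For $M=N^\mu$, the critical agreement is $\Theta(1/\sqrt{\log M})$, and $A=N^{o(1)}$ throughout the range of Theorem 2. A standard counting argument shows that the sketch in Theorem 1 has optimal size.

**Proposition 4.** As $F\to\infty$, a scheme that succeeds with probability at least $1/2$ on error-free queries needs $\Omega(F\log F)$ bits.

Our constants are large, and we have not optimized them.

*Pattern matching.* The scheme of [1] stores $O((N/M)\log N)$ Fourier coefficients and takes $O((N/M)\log^2N+LM\log N)$ operations for $L\ge1$ matches. It returns exact positions, but it allows only substitutions, at most $M/6$ of them. The sub-linear algorithms of [3], [4] and the sketches of [5] also concern Hamming distance. The average-case algorithms for edits in [6], [7] keep the whole text and need the error rate to be below a constant. The edit-distance sketches of [8], [9] handle worst-case strings, but their size is at least linear in the number of edits.

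*Deletion channels.* For i.i.d. edits of any rate, alignment tests appear in trace reconstruction [10]. Jeong and Pernice [11] recently distinguished a uniformly random subsequence of any constant density from an independent string, with exponentially small error. They deduced that uniformly random codes have positive rate on every i.i.d. deletion channel with deletion probability below one. In Theorem 1 the $F$ aligned windows form a random code, and $M=C\log F$ means positive rate. The theorem thus extends this conclusion to every oblivious pattern of constant agreement, with a single decoder. Guruswami and Li [12] correct any fixed fraction below one of oblivious deletions, using specially designed codewords.

*Origins of the method.* Our analysis is closest to work on detecting a path in a planar array of independent Gaussian variables. Arias-Castro *et al.* [13] showed that inverse-distance weights detect a mean shift of order $1/\sqrt{\log n}$ when the starting point is known. Chatterjee and Zeitouni [14] removed that assumption using quadratic and higher-degree statistics, and we take this idea from them. Chain-shaped multilinear forms appear in polymer theory [15]. Our features are multi-scale versions of the gap-weighted subsequence features of [16].

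Two steps go beyond these works. First, we express such a statistic as an inner product of short fingerprints, computed separately from the two strings. This is what permits sketching. Second, we prove a converse of matching order, where the bounds in [13], [14] leave a gap of more than $\sqrt{\log n}$. Their prior, due to Häggström and Mossel [17], perturbs the slope of the path at each scale by summable amounts. We use square-summable amounts and discard the points near which the path is too steep. This uses the freedom to skip symbols, so we make no claim about connected lattice paths.

## III. Notation

| Symbol | Meaning |
|---|---|
| $N,\ M,\ F$ | Text length, query length, and $N/M$ |
| $L,\ \kappa$ | Number of matches and guaranteed agreement |
| $p,\ J$ | Degree of the features and number of scales |
| $\lambda_\ell=2^{-\ell}$ | Decay rate at scale $\ell=1,\dots,J$ |
| $D=J^{p-1}$ | Number of features per block |
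| $n,\ R$ | Block length and bound on the number of query blocks |
| $\theta,\ K$ | Score threshold and number of hits needed for a match |

Logarithms are to base 2, except for $\ln$.

## IV. Description of the Algorithm

We cut both strings into blocks and replace each block by a short fingerprint. Blocks linked by a pattern have correlated fingerprints, whatever the pattern is. The decoder searches for a long increasing sequence of correlated pairs.

### A. Choosing the parameters

The degree is an integer $p$ with $2\le p\le2+\lceil\log(1/\kappa)\rceil$. Theorem 1 uses the smallest value and Theorem 2 the largest. For a large absolute constant $C_0$, put
$$J=\lceil C_0\kappa^{-2-4/(p-1)}\rceil,\qquad q=\frac{e^{-4p}}8,\qquad\theta=\frac{10^4(3J)^{(p-1)/2}}{\kappa q},$$
$$K=\lceil12\ln F\rceil,\qquad R=\Big\lceil\frac{64K}{\kappa q}\Big\rceil,\qquad n=\lceil M/R\rceil .$$
Throughout Sections IV–VI we assume
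$$M\ge4^J\log F.\tag{1}$$
We have $pR=O(\kappa^{-8}\log F)$, so $pR\le2^J\log F$ when $C_0$ is large. Hence
$$n\ge p2^J,\qquad M\le nR\le2M,\qquad R/K\le65/(\kappa q).\tag{2}$$

### B. Block fingerprints

For $u\in\{\pm1\}^n$, define $\Phi(u)\in\mathbb R^D$ by
$$\Phi_{\ell_1\dots\ell_{p-1}}(u)=\frac1{\sqrt n}\sum_{s_1<\dots<s_p}u[s_1]\cdots u[s_p]\prod_{i=1}^{p-1}\sqrt{\lambda_{\ell_i}}\;e^{-\lambda_{\ell_i}(s_{i+1}-s_i)}.\tag{3}$$
For $p=2$, coordinate $\ell$ is a centered measure of the energy of $u$ at frequencies up to about $2^{-\ell}$. The *score* of two blocks is $Z(u,v)=\langle\Phi(u),\Phi(v)\rangle$.

Let $\rho=\sqrt{2D/q}$. If $\|\Phi(u)\|>\rho$, the *fingerprint* of $u$ is a special symbol $\bot$. Otherwise it is $\Phi(u)$ with each coordinate rounded to a multiple of $1/(3\rho\sqrt D)$. The set $\Gamma$ of possible fingerprints satisfies $\log|\Gamma|=O(D\log(D/q))$.

Two fingerprints form a *hit* if neither is $\bot$ and their inner product is at least $3\theta/2$. Rounding changes an inner product by at most $2/3+1/(9\rho^2)<\theta/2$. So a hit implies $Z\ge\theta$, and $Z\ge2\theta$ implies a hit unless a fingerprint is $\bot$.

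### C. Sketches of $\vec x$ and $\vec y$

Cut each string into consecutive blocks of length $n$, discard an incomplete last block, and list the fingerprints. The text has at most $FR$ blocks and the query has at most $R$.

### D. Decoder

A *cell* is a pair consisting of a text block (its row) and a query block (its column). A *chain* is a sequence of cells that increases strictly in both coordinates. For $i\in[F]$, *frame* $i$ consists of the text blocks with indices in $[iR,(i+2)R)$. A frame spans at most $4M$ symbols, and any $R$ consecutive blocks lie in a common frame.

**Algorithm 1.**

1. Compute the fingerprints of $\vec y$.
2. For each frame, find the longest chain of hits between the frame and the query. Use the recursion $V_{i,j}=\max\{V_{i-1,j},\,V_{i,j-1},\,V_{i-1,j-1}+\mathbf 1[(i,j)\text{ is a hit}]\}$.
3. Output the frames that have a chain of $K$ hits.

Section VI shows how to skip most frames without changing the output.

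## V. Performance Analysis

The decoder can fail in two ways.

- $\mathcal E_1$, *false alarm*: a given frame that meets no window is output.
- $\mathcal E_2$, *missed window*: a given window meets no output frame.

We first study a single cell and then bound the two events.

### A. Cell Classification

The next two lemmas are proved in Appendix A.

**Lemma 5 (Unrelated blocks).** If $u,v$ are independent and uniform, then $\mathbb E\|\Phi(u)\|^2\le D$ and $\mathbb EZ(u,v)^2\le(3J)^{p-1}$.

Two uniform blocks are *linked with weight $W$* if they are related as in Section I by a pattern on $[n]\times[n]$ with $\sum_ab_a=W$.

**Lemma 6 (Linked blocks).** Let $0<\beta\le1$, $J\ge4/\beta^2$ and $n\ge p2^J$. Let $u,v$ be linked with weight at least $\beta n$. If $p=2$ or the pattern is plain, then
$$\mathbb EZ(u,v)\ge\frac\beta2\Big(\frac{\beta J}{44}\Big)^{p-1}.$$

Each additional degree thus multiplies the signal bound by about $\beta J$, and the noise bound by only about $\sqrt J$.

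**Lemma 7.** Independent uniform blocks form a hit with probability at most $q_0=10^{-8}(\kappa q)^2$. Blocks linked with weight at least $\kappa n/8$ form a hit with probability at least $q$, provided that $p=2$ or the pattern is plain.

*Proof.* The first claim is Markov's inequality for $Z^2$, together with Lemma 5.

For the second, apply Lemma 6 with $\beta=\kappa/8$. Since $(\kappa\sqrt J)^{p-1}\ge C_0^{(p-1)/2}\kappa^{-2}$, for large $C_0$ we have
$$\frac{\mathbb EZ}\theta\ge\frac{\kappa^2q}{16\cdot10^4}\Big(\frac{\kappa\sqrt J}{352\sqrt3}\Big)^{p-1}\ge\frac{e^{-4}}{128\cdot10^4}\Big(\frac{\sqrt{C_0}}{352\sqrt3\,e^4}\Big)^{p-1}\ge2 .$$
We use a consequence of hypercontractivity [18, Theorem 9.24]: a polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\mathbb P[f\ge\mathbb Ef]\ge\frac14e^{-2k}$. The score has degree at most $2p$ in the underlying independent signs, so $\mathbb P[Z\ge2\theta]\ge2q$. By Lemma 5, each fingerprint is $\bot$ with probability at most $D/\rho^2=q/2$. ∎

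### B. False Alarms

**Lemma 8.** $\mathbb P[\mathcal E_1]\le F^{-12}$.

*Proof.* The blocks of the frame and of the query are all independent and uniform. The cells of a chain use distinct blocks, so they are hits independently. By (2),
$$\mathbb P[\mathcal E_1]\le\binom{2R}K\binom RKq_0^K\le(2e^2\cdot65^2\cdot10^{-8})^K\le e^{-K}.\qquad∎$$

### C. Missed Windows

**Lemma 9.** If $p=2$ or the pattern is plain, then $\mathbb P[\mathcal E_2]\le F^{-3}$.

*Proof.* Consider the text blocks that lie entirely inside the window. There are at most $R$ of them, so one frame contains them all. Give each of their cells a weight, equal to the sum of the signs of the triples that fall in it. At most $3n$ triples fall in none of these cells. The total weight is therefore at least $\kappa nR/2-3n$.

Because the pattern is increasing, the cells that contain triples are totally ordered coordinatewise. There are thus at most $2R$ of them. Call a cell *heavy* if its weight is at least $\kappa n/8$. Since $\kappa R\ge24$, the heavy cells have total weight at least
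$$\kappa nR/2-3n-\kappa nR/4\ge\kappa nR/8 .$$
Repeatedly select the first remaining heavy cell, and remove all heavy cells in its row and column. A row or column holds at most $n$ triples, so each round removes weight at most $2n$. This gives a chain of at least $\kappa R/16$ heavy cells.

The odd-numbered cells of this chain are independent. To see this, take a triple $(s,t,b)$ in an even-numbered cell. By monotonicity, the query symbols on which earlier cells depend all lie before $t$, including those copied into their text blocks. The query symbols on which later cells depend all lie after $t$. The remaining symbols involved are independent text symbols in distinct blocks.

We thus have at least $\kappa R/32\ge2K/q$ independent cells, each a hit with probability at least $q$. By the Chernoff bound, fewer than $K$ are hits with probability at most $e^{-K/4}\le F^{-3}$. ∎

**Theorem 10 (Overall probability of error).** Assume (1), and assume that $p=2$ or all patterns are plain. Then Algorithm 1 fails with probability at most $1/F$.

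*Proof.* There are $F$ frames and at most $F$ windows, and $F^{-11}+F^{-2}\le1/F$. ∎

## VI. Sketching and Computational Complexity

### A. Sketching Complexity

The text fingerprints occupy at most
$$FR\lceil\log|\Gamma|\rceil=O\Big(\frac{D\log(D/q)}{\kappa q}\,F\log F\Big)\ \text{bits}.\tag{4}$$

### B. Computational Complexity

To evaluate (3), start from $u_\emptyset=u$ and define
$$u_{\ell_1\dots\ell_i}[s]=\sqrt{\lambda_{\ell_i}}\;u[s]\sum_{s'<s}e^{-\lambda_{\ell_i}(s-s')}\,u_{\ell_1\dots\ell_{i-1}}[s'].$$
The sum is the output of a first-order recursive filter, so each of these $O(D)$ sequences takes $O(n)$ operations. Finally, $\Phi_{\ell_1\dots\ell_{p-1}}(u)=n^{-1/2}\sum_su_{\ell_1\dots\ell_{p-1}}[s]$. Processing a frame takes $O(DR^2)$ operations, so Algorithm 1 takes
$$O(DM+DR^2F)\ \text{operations}.\tag{5}$$

*Proof of Theorem 2.* Take $p=2+\lceil\log(1/\kappa)\rceil$. Then $\kappa^{-4/(p-1)}\le16$, so $J=O(\kappa^{-2})$ and (1) holds for large $C$. Both $D$ and $1/(\kappa q)$ are at most $\exp(O(\log^2(2/\kappa)))$. Apply Theorem 10, (4) and (5). ∎

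*Proof of Theorem 1.* Take $p=2$. Then $J$, $D$, $q$ and $|\Gamma|$ are constants, and $R=\Theta(\log F)$. Theorem 10, (4) and (5) give every claim except the expected time. For that we use neighborhood generation, as in Myers [7].

Let $r=\lfloor\log F/(2\log|\Gamma|)\rfloor$. We may assume $r\ge1$, since otherwise $F$ is bounded. Then $r\le R$ and $R/r=O(1)$. Cut both fingerprint strings into *words* of length $r$, padding with $\bot$. For each of the at most $\sqrt F$ elements of $\Gamma^r$, store the list of text words equal to it. There are $O(F)$ text words, so this adds $O(F\log F)$ bits.

A chain within a frame visits at most $3R/r+3\le6R/r$ pairs of words. If it has $K$ hits, some pair of words contains a chain of $K'=\lceil Kr/(6R)\rceil=\Omega(\log F)$ hits. Call an element of $\Gamma^r$ *promising* if it has a chain of $K'$ hits with some query word.

The decoder finds all promising elements in $O(\sqrt F\log^2F)$ operations. It then processes only the frames that overlap a text word on their lists. The output is unchanged. Each word overlaps at most three frames, so the worst-case time bound still holds.

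Only $O(L)$ text words meet a window. Since $r/K'\le390/(\kappa q)$, any other text word is promising with probability at most
$$\Big(\frac Rr+1\Big)\binom r{K'}^2q_0^{K'}\le\Big(\frac Rr+1\Big)(e^2\cdot390^2\cdot10^{-8})^{K'}=O(F^{-2\delta})$$
for some $\delta\in(0,1/4]$ that depends on $\kappa$. In expectation, $O(L+F^{1-2\delta})$ frames are processed, each in $O(\log^2F)$ operations. ∎

## VII. Converse Results

### A. A Random Warp

In this section and in Appendix B, $J\ge1$ is a new parameter. Put $m=2^J$ and $\alpha=1/(2\sqrt J)$. For each dyadic interval $I\subseteq[0,m]$ of length at least 2, let $\Lambda_I(t)=\operatorname{dist}(t,\mathbb R\setminus I)$. Define
$$G(t)=\alpha\sum_I\xi_I\Lambda_I(t),\qquad f(t)=4t+\lfloor G(t)\rfloor,$$
where the $\xi_I$ are independent standard Gaussians. The *slope* of an interval is the increment of $G$ across it, divided by its length. Call $t\in\{1,\dots,m-1\}$ *good* if every dyadic interval containing $[t,t+1]$ has slope in $[-1,1]$.

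**Lemma 11.**

1. Each $t$ is good with probability at least $3/4$.
2. On the good points, $f$ is strictly increasing and takes values in $(0,4m)$.
3. Let $G'$ be an independent copy of $G$, and let $X$ count the $t\in\{1,\dots,m-1\}$ with $|G(t)-G'(t)|<1$. There is an absolute $c_1>0$ such that $\mathbb E(1+\vartheta)^X\le2$ for $0\le\vartheta\le c_1/J$.

The proof is in Appendix B.

### B. Proof of Theorem 3

We may assume $F\ge4$. Let $c_2=c_1/64^2$ and $c=\min\{c_2,1/64\}$. Set
$$J=\min\{\lfloor c_2/\kappa^2\rfloor,\ \lfloor\log(M/4)\rfloor\},\qquad B=\lfloor M/(4m)\rfloor .$$
Both are at least 1. If the second term attains the minimum, then $B=1$. Otherwise the hypothesis on $M$ gives $B\le\frac12\log F$. In either case $2^B\le\sqrt F$.

Take independent copies $f_0,\dots,f_{B-1}$ of $f$. For each $j\in[B]$ and each good point $t$ of copy $j$, include the triple
$$(4mj+f_j(t),\ mj+t,\ +1)$$
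independently with probability $64\kappa$. By Lemma 11(2), the result $\pi$ is a plain pattern.

There are $B(m-1)\ge M/16$ candidate points. By Markov's inequality, at least half are good with probability at least $1/2$. In that case $|\pi|$ is binomial with mean at least $2\kappa M\ge2$. A binomial variable is at least the floor of its mean with probability at least $1/2$. Hence $\mathbb P[|\pi|\ge\kappa M]\ge1/4$.

For an independent copy $\pi'$, Lemma 11(3) with $\vartheta=(64\kappa)^2$ gives $\mathbb E2^{|\pi\cap\pi'|}\le2^B$. From now on, condition both patterns on having at least $\kappa M$ triples. Then
$$\mathbb E2^{|\pi\cap\pi'|}\le16\sqrt F.\tag{6}$$

Plant $\pi$ at $\tau=iM$, with $i$ uniform on $[F]$. Let $\mathbb E_0$ denote expectation for independent uniform $\vec x,\vec y$. Relative to that law, the likelihood ratio for location $i$ is
$$\mathcal L_i=\mathbb E_\pi\prod_{(s,t,+1)\in\pi}\big(1+x[iM+s]\,y[t]\big).$$
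Expand the products for $\pi$ and $\pi'$. A subset of $\pi$ and a subset of $\pi'$ contribute to $\mathbb E_0\mathcal L_i^2$ only if they use the same text positions and the same query positions. Since both are increasing, they must then be equal. Thus $\mathbb E_0\mathcal L_i^2=\mathbb E2^{|\pi\cap\pi'|}$.

By (6), any guess of $i$ is correct with probability at most
$$\frac1F\,\mathbb E_0\max_i\mathcal L_i\le\frac1F\Big(\sum_i\mathbb E_0\mathcal L_i^2\Big)^{1/2}\le4F^{-1/4}.$$
The first interval that a decoder outputs meets at most five aligned windows. Guessing one of them at random shows that the decoder succeeds with probability at most $20F^{-1/4}$, on average over $(i,\pi)$. The same bound then holds for some fixed $(i,\pi)$. ∎

### C. Proof of Proposition 4

Generate the text from independent uniform strings $w_0,\dots,w_{F-1}$ of length $M$ and a uniform permutation $\sigma$, by placing $w_j$ in aligned window $\sigma(j)$. On average, at least half of the queries $w_j$ succeed. So with probability at least $1/3$, at least $k=\lceil F/4\rceil$ of them succeed. Fix the strings and any random coins so that this holds for at least a third of all $\sigma$.

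For each $j$, a sketch value leaves at most five values of $\sigma(j)$ on which query $w_j$ succeeds. It therefore serves at most $2^F5^k(F-k)!$ of these permutations. The number of sketch values is then at least $k!/(3\cdot10^F)=2^{\Omega(F\log F)}$. ∎

## Appendix A. Moments of the Score

Put $w(h)=\sum_{\ell=1}^J\lambda_\ell e^{-\lambda_\ell h}$. By (3),
$$Z(u,v)=\frac1n\sum_{\substack{s_1<\dots<s_p\\t_1<\dots<t_p}}\ \prod_{i=1}^pu[s_i]\,v[t_i]\ \prod_{i=1}^{p-1}w(s_{i+1}-s_i+t_{i+1}-t_i).\tag{7}$$

*Proof of Lemma 5.* Distinct monomials are orthonormal, and $\sum_{h\ge1}e^{-\lambda h}\le1/\lambda$. Summing over the first position and the gaps shows that each coordinate of $\Phi(u)$ has second moment at most 1. In the same way, $\mathbb EZ^2$ is at most the $(p-1)$th power of
$$\sum_{h,h'\ge1}w(h+h')^2\le\sum_{\ell,\ell'}\frac{\lambda_\ell\lambda_{\ell'}}{(\lambda_\ell+\lambda_{\ell'})^2}\le\sum_{\ell,\ell'}2^{-|\ell-\ell'|}\le3J.\qquad∎$$

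*Proof of Lemma 6.* Let the pattern have $k$ triples, so that $\beta n\le k\le n$. The numbers $z_a=s_a+t_a$ increase and lie in $[0,2n]$. A monomial in (7) has nonzero mean only if its positions are those of $p$ triples. Therefore
$$\mathbb EZ=\frac1n\sum_{a_1<\dots<a_p}b_{a_1}\cdots b_{a_p}\prod_{i=1}^{p-1}w(z_{a_{i+1}}-z_{a_i}).\tag{8}$$

*Plain patterns.* All terms of (8) are positive. Keep those with $a_1\le\lceil k/2\rceil$ and with every index gap $h_i=a_{i+1}-a_i$ at most $H=\lfloor k/(2p)\rfloor$. Every such choice has $a_p\le k$.

Fix the gaps. As $a_1$ varies, the differences $z_{a_{i+1}}-z_{a_i}$ cover each consecutive difference of $z$ at most $h_i$ times. Their average is thus at most $2nh_i/\lceil k/2\rceil\le4h_i/\beta$. Expand each $w$ into exponentials, and apply Jensen's inequality to the average over $a_1$. This gives
$$\mathbb EZ\ge\frac\beta2\Big(\sum_{\ell=1}^J\lambda_\ell\sum_{h=1}^He^{-4\lambda_\ell h/\beta}\Big)^{p-1}.$$
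Suppose $\lambda_\ell\le\beta/4$. There are at least $\beta/(8\lambda_\ell)$ positive integers $h\le\beta/(4\lambda_\ell)$, and all are at most $H$ because $n\ge p2^J$. Such a scale contributes at least $\beta/(8e)\ge\beta/22$. The number of these scales is at least $J-\log(4/\beta)\ge J/2$, which proves the bound.

*Arbitrary signs, $p=2$.* Let $Q_\lambda=\sum_{a,a'}b_ab_{a'}e^{-\lambda|z_a-z_{a'}|}$. Then (8) reads
$$\mathbb EZ=\frac1{2n}\sum_\ell\lambda_\ell(Q_{\lambda_\ell}-k).$$
Let $\nu$ be the measure on $[0,2n]$ with density $\lambda/2$ and an atom of mass $1/2$ at each endpoint. Its total mass is $1+\lambda n$, and $\int e^{-\lambda|z-z'|}\,d\nu(z')=1$ for all $z\in[0,2n]$.

The kernel $e^{-\lambda|z-z'|}$ is positive definite. Cauchy–Schwarz for this kernel, applied to $\nu$ and $\sum_ab_a\delta_{z_a}$, gives
$$\Big(\sum_ab_a\Big)^2\le(1+\lambda n)\,Q_\lambda .$$
Since $\lambda_\ell n\ge1$, we obtain $\lambda_\ell Q_{\lambda_\ell}\ge\beta^2n/2$. Also $k\sum_\ell\lambda_\ell\le n$. Hence $\mathbb EZ\ge\beta^2J/4-1/2\ge\beta^2J/8$, which exceeds the stated bound. ∎

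## Appendix B. Analysis of the Random Warp

Let $T\subseteq\{0,\dots,m\}$ contain $0$ and $m$. For an integer $t\in[0,m]\setminus T$, let $\sigma(t\mid T)$ be the conditional standard deviation of $G(t)$ given the values of $G$ on $T$. We begin with a local nondeterminism estimate, in the spirit of Berman [19], with an extra logarithmic gain. Here $c$ and $C$ denote absolute positive constants that may change from line to line.

**Lemma 12.** Let $t_*$ be a point of $T$ nearest to $t$. Put
$$d=|t-t_*|,\qquad g=\min_{z\in T\setminus\{t_*\}}\Big|\ln\frac{|z-t_*|}d\Big|.$$
Then $\sigma(t\mid T)^2\ge c\,\alpha^2d^2\max\{1,g\}$.

*Proof.* Let $\varphi$ be a smooth function on $\mathbb R$ that vanishes on $T$, with $|\varphi(t)|=d$. On the integers of $[0,m]$ we have the Faber–Schauder expansion $\varphi=\sum_I\gamma_I\Lambda_I$. Here $2\gamma_I$ is the mean of $\varphi'$ on the left half $I_-$ of $I$, minus its mean on the right half $I_+$.

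The component of $\xi$ in the direction $\gamma$ does not affect $G$ on $T$, and it is independent of the orthogonal component. Therefore $\sigma(t\mid T)^2\ge\alpha^2d^2/\|\gamma\|^2$. Jensen's inequality and the disjointness of the rectangles $I_-\times I_+$ give
$$\|\gamma\|^2\le\sum_I\iint_{I_-\times I_+}\frac{(\varphi'(z)-\varphi'(z'))^2}{|I|^2}\,dz\,dz'\le\mathcal D(\varphi):=\iint_{\mathbb R^2}\frac{(\varphi'(z)-\varphi'(z'))^2}{(z-z')^2}\,dz\,dz'.$$
It remains to find $\varphi$ with $\mathcal D(\varphi)\le C/\max\{1,g\}$. Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$.

If $g\le1$, take $\varphi(z)=d\,\psi((z-t)/d)$. By scaling, $\mathcal D(\varphi)=\mathcal D(\psi)\le C$.

If $g>1$, take
$$\varphi(z)=(z-t_*)\,\psi\Big(\frac1g\ln\frac{|z-t_*|}d\Big),\qquad\varphi(t_*)=0.$$
This function vanishes on $T$ by the definition of $g$. It satisfies $\varphi'(t_*\pm de^u)=\chi(u)$, where $\chi(u)=\psi(u/g)+\psi'(u/g)/g$. Change variables in each of the four sign cases, using $|z-z'|\ge d|e^u-e^{u'}|$. We obtain
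$$\mathcal D(\varphi)\le\iint\frac{(\chi(u+h)-\chi(u))^2}{\sinh^2(h/2)}\,du\,dh\le\int\frac{h^2\,dh}{\sinh^2(h/2)}\int\chi'(u)^2\,du\le\frac Cg.\qquad∎$$

**Lemma 13.** If $T=\{0=t_0<t_1<\dots<t_k=m\}$, then $\sum_{t\notin T}1/\sigma(t\mid T)\le CkJ$.

*Proof.* Let $\Delta_i=t_{i+1}-t_i$. By symmetry, it suffices to sum over the points $t=t_i+d$ with $1\le d\le\Delta_i/2$. Define
$$E_i=\{\lfloor\log(t_i-z)\rfloor:\ z\in T,\ 0<t_i-z\le\Delta_i\},\qquad E_i^+=E_i\cup\{\lfloor\log\Delta_i\rfloor\}.$$
Apply Lemma 12 with $t_*=t_i$. The minimum that defines $g$ is attained within distance $\Delta_i$ of $t_i$, since farther points give a larger value than $t_{i+1}$ does. Hence $\max\{1,g\}\ge c\,(1+\operatorname{dist}(\lfloor\log d\rfloor,E_i^+))$. The sum of $1/d$ over $2^j\le d<2^{j+1}$ is at most 1. Gap $i$ therefore contributes at most
$$\frac C\alpha\sum_{j=0}^J\big(1+\operatorname{dist}(j,E_i^+)\big)^{-1/2}\le\frac{C\sqrt J}\alpha\,|E_i^+|\le CJ\,(|E_i|+1).$$

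We finish by showing that $\sum_i|E_i|\le12k$. If $j\in E_i$, then $\Delta_i\ge2^j$, and the gaps contained in $[t_i-2^{j+1},t_i]$ have total length at least $2^j$. Let the pair $(i,j)$ charge $\Delta_{i'}/2^j$ to each such gap $i'$. Its charges add up to at least 1.

Now fix $i'$ and $j$. The points $t_i$ that charge gap $i'$ at scale $j$ lie in an interval of length $2^{j+1}$ and are at least $2^j$ apart. There are at most three of them, and there are none unless $2^{j+1}\ge\Delta_{i'}$. So each gap receives a total charge of at most $3\sum_{j:\,2^{j+1}\ge\Delta_{i'}}\Delta_{i'}/2^j\le12$. ∎

*Proof of Lemma 11.*

(1) The interval $[0,m]$ has slope 0, and the two halves of a dyadic interval $I$ have slopes $\operatorname{slope}(I)\pm\alpha\xi_I$. The slopes of the intervals containing $[t,t+1]$ therefore form a random walk with $J$ steps of variance $\alpha^2$. By Kolmogorov's inequality, the walk leaves $[-1,1]$ with probability at most $\alpha^2J=1/4$.

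(2) Let $t$ be good, and let $I$ be a dyadic interval with $t$ in its interior. Then $I$ and one of its halves have slopes in $[-1,1]$. So both halves have slopes in $[-3,3]$.

Now let $t<t'$, where each point is good or is an endpoint of $[0,m]$, and at least one is good. Partition $[t,t']$ into maximal dyadic intervals. The parent of each has $t$ or $t'$ in its interior, and that point must be good. Hence $|G(t')-G(t)|\le3(t'-t)$, which gives $f(t')-f(t)\ge t'-t$. The claim follows because $f(0)=0$ and $f(m)=4m$.

(3) Let $P_k$ be the sum, over the $k$-subsets $S$ of $\{1,\dots,m-1\}$, of the probability that $|G-G'|<1$ throughout $S$. Then $P_0=1$ and $\mathbb E(1+\vartheta)^X=\sum_k\vartheta^kP_k$.

The process $G-G'$ has the law of $\sqrt2\,G$ and vanishes at $0$ and $m$. Given its values on a set $S'$, it lies in $(-1,1)$ at a further point $t$ with probability at most $1/\sigma(t\mid S'\cup\{0,m\})$. Each $k$-subset arises in $k$ ways by adding a point to a $(k-1)$-subset. Lemma 13 therefore gives
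$$kP_k\le CkJ\,P_{k-1}.$$
Thus $P_k\le(CJ)^k$, and the claim holds with $c_1=1/(2C)$. ∎
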